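# Robust Skyline Identification with Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The skyline of $n$ ordered bandit arms records the best mean reward in every prefix. A single arm can move it, so every arm must be pulled. We study the *robust skyline*, which disregards good arms that form less than an $\eta$ fraction of their surroundings. It is the monotone quantile regression of mean reward on position, and it equals the ordinary skyline when $\eta\le 1/n$. For arbitrary means, we show that approximating it within $\varepsilon$ at every position, with a factor of two tolerance in $\eta$ and with probability $1-\delta$, takes
$$
\Theta\left(\frac1{\varepsilon^2}\min\left\{n,\frac N\eta\right\}\log\frac N\delta\right)
\text{ samples, where } N=k\log_2\Big(2+\frac{\eta n}{k}\Big),\quad k=\min\{n,\lceil1/\varepsilon\rceil\}.
$$
For small $\eta$ this is the skyline bound of Cheu, Sundaram, and Ullman. For constant $\eta,\varepsilon,\delta$ it is $\Theta(\log n\log\log n)$, which is strictly more than noisy binary search needs. We also obtain a tight bound for the least-squares monotone fit, and a bound for partially ordered arms that is tight up to logarithmic factors.

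## 1 Introduction

In skyline identification, introduced by Cheu, Sundaram, and Ullman [CSU17], the arms of a multi-armed bandit are sorted by cost, and we want the best mean reward available at each budget. Their example is a trial of drugs with different prices. The problem is only slightly harder than finding one near-best arm. Both problems, however, require testing every drug, since any untested drug could be the best one.

With a very large catalogue, we might settle for knowing what level of effectiveness is reliably available at each price. For a single best arm, the standard relaxation is to compete with the top $\eta$ fraction of the arms, and then a random subsample suffices. A skyline also has to say at which price each level begins, and a subsample cannot locate a jump.

We ask how many samples a skyline needs when isolated arms are not allowed to move it, but its value must still be right at every position. We determine the answer up to constant factors in all parameters, with no assumption on the means.

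### 1.1 Model and Results

There are $n$ arms. Arm $i$ is a distribution on $[0,1]$ with unknown mean $\mu_i$, and we may sample the arms adaptively. Write $(a,b]=\{a+1,\dots,b\}$. For $\rho\in(0,1)$ and a nonempty set $X$ of arms, let $Q_\rho(X)$ be the $\lceil\rho|X|\rceil$-th largest mean in $X$. The *robust skyline* at rate $\rho$ is
$$
q_\rho(t)=\max_{0\le a<t}\ \min_{t\le b\le n}\ Q_\rho\big((a,b]\big).
$$
Thus $q_\rho(t)\ge\theta$ when, from some starting point, every stretch that reaches $t$ or beyond has at least a $\rho$ fraction of arms with mean at least $\theta$.

This is the classical max-min formula for monotone quantile regression [CC76]. The curve is nondecreasing in $t$ and nonincreasing in $\rho$. If $\rho\le1/n$, then $q_\rho(t)=\max_{i\le t}\mu_i$. If the means are nondecreasing, then $q_\rho=\mu$ for every $\rho$, so real jumps are not blurred.

**Definition 1 ($(\varepsilon,\eta)$-skyline).** A nondecreasing function $f$ on $[n]$ is an *$(\varepsilon,\eta)$-skyline* if
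$$
q_{2\eta}(t)-\varepsilon\le f(t)\le q_\eta(t)+\varepsilon\qquad\text{for every } t\in[n].
$$

Some tolerance in $\eta$ is necessary for a sublinear bound. Suppose $2/n\le\eta\le1/4$, the first $\lceil\eta n\rceil-1$ means are $1$, and the rest are $0$. Then $q_\eta(1)=0$, but raising any further mean in the first half to $1$ makes $q_\eta(1)=1$.

Throughout, $0<\eta\le1/4$, $0<\varepsilon\le1/16$ and $0<\delta\le1/64$. Set
$$
k=\min\{n,\lceil1/\varepsilon\rceil\},\qquad N=k\log_2\Big(2+\frac{\eta n}k\Big),\qquad T_\eta=\frac1{\varepsilon^2}\min\Big\{n,\frac N\eta\Big\}\log\frac N\delta .
$$

The naïve algorithm estimates every mean, using $O(n\varepsilon^{-2}\log(n/\delta))$ samples. Our first theorem improves on it.

**Theorem 2.** *There is an algorithm that always draws $O(T_\eta)$ samples and, with probability at least $1-\delta$, returns an $(\varepsilon,\eta)$-skyline $f$ with $O(1/\varepsilon)$ steps. With $O(T_\eta)$ further samples in expectation, and the same overall success probability, it also lists $O(1/\varepsilon)$ arms such that every $t$ has a listed arm $i\le t$ with $\mu_i\ge f(t)-\varepsilon$.*

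For $\eta\le1/(2n)$, the list contains a $2\varepsilon$-best arm of every prefix, and $T_\eta=\Theta(n\varepsilon^{-2}\log(k/\delta))$ is the bound of [CSU17]. The bound keeps this order until $\eta\approx1/(\varepsilon n)$. Beyond that point it is
$$
\Theta\left(\frac{\log(2+\varepsilon\eta n)}{\eta\,\varepsilon^3}\cdot\log\frac{\log(2+\varepsilon\eta n)}{\varepsilon\delta}\right).
$$

For constant $\eta,\varepsilon,\delta$, the obvious lower bound is the $\Omega(\log n)$ cost of locating one jump. Noisy binary search attains this when the means are known to be nondecreasing [KK07]. For general means, every factor in Theorem 2 is needed.

**Theorem 3.** *An algorithm that returns an $(\varepsilon,\eta)$-skyline with probability at least $1-\delta$ on every instance draws $\Omega(T_\eta)$ samples in expectation on some instance with Bernoulli arms.*

The same proofs handle averages in place of quantiles. The least-squares nondecreasing fit to $g\in\mathbb R^n$ is [RWD88]
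$$
\operatorname{iso}_g(t)=\max_{0\le a<t}\ \min_{t\le b\le n}\ \frac1{b-a}\sum_{i\in(a,b]}g_i .
$$

**Theorem 4.** *The sample complexity of finding $f$ with $\max_t|f(t)-\operatorname{iso}_\mu(t)|\le\varepsilon$, with probability at least $1-\delta$, is $\Theta(T_{1/4})$.*

In particular, for constant $\varepsilon$ and $\delta$, the isotonic regression of any array in $[0,1]^n$ can be approximated at every index by reading $O(\log n\log\log n)$ entries.

Finally, arms with several costs are only partially ordered. Definition 1 extends to this setting (Section 4).

**Theorem 5.** *For every partial order of width $W$ on $n\ge2$ arms, an $(\varepsilon,\eta)$-skyline can be found with probability at least $1-\delta$ from*
$$
O\Big(\varepsilon^{-2}\min\Big\{n,\frac W{\eta\varepsilon}\Big\}\log^5 n\,\log\frac n\delta\Big)
$$
*samples. For every $W\le n$, some order of width $W$ requires $\Omega(\varepsilon^{-2}\min\{n,W/(\eta\varepsilon)\})$ samples.*

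### 1.2 Related Work

The closest work is [CSU17]. Barman, Krishnamurthy, and Rahul [BKR21] extend it to families of intervals and to vector rewards. These problems require $\Omega(n)$ samples. Quantile relaxations of best-arm identification have sample complexity independent of $n$ [AAKA18, GS23], but there the arms are unordered.

Noisy binary search [KK07, GP23] and distribution estimation from threshold queries [OGKG23] achieve logarithmic dependence on $n$ for monotone sequences. Yang and Barber [YB17] prove uniform error bounds for isotonic regression when every entry is observed.

For non-monotone data, Tao [Tao25] finds a monotone classifier whose total error is within a factor $1+\varepsilon$ of optimal, using $O(W\varepsilon^{-2}\log(1+n/W)\log n)$ exact labels. Such a guarantee allows a jump to be misplaced when the error elsewhere is large. We know of no earlier sublinear bound for approximating the monotone fit of an arbitrary sequence at every position.

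Several of our tools have precedents:

- Shrinking a window of plausible thresholds is standard in agnostic active learning [BBL09]. Our treatment of flat windows resembles the center-point device of [AFH+11].
- Recursion on the median level is a known technique in isotonic regression [HQ03].
- Sieve adapts median elimination [EMM06] and the level-by-level halving of [BKR21]. Probe uses a random-walk test like that of [CK14].
- The lower bound builds on the fact that learning $B$ noisy bits costs $B\log B$ queries [FRPU94].
- Section 4 is a sampled version of Ekeland's variational principle [Eke74].

## 2 A Sublinear Algorithm for Robust Skyline Identification

### 2.1 Overview of the Algorithm

Fix a level $\theta$ and walk along the arms, losing $\rho$ at each arm and gaining $1$ at each arm with mean at least $\theta$. The curve $q_\rho$ crosses $\theta$ at the minimum of this walk. We maintain a window containing the minimum and estimate the walk coarsely on it. If the near-minimizers fit in half the window, we shrink it. Otherwise two near-minimizers are far apart. We cannot tell which is lower, but their midpoint is then an acceptable answer. There are about $k$ levels and about $N$ windows in total.

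Each window requires testing about $\eta^{-1}\log(N/\delta)$ arms, with a false positive rate below $\eta$. A fixed-length test would lose a factor $\log(1/\eta)$. We avoid this loss by using the *duration* of a sequential test as its output. The cost of a window is then proportional to the gains observed in it, and we can stop once these are too large for the minimum to lie further right.

Windows with at most $1/\eta$ arms, and instances with $\eta n\le1/\varepsilon$, are handled by a separate elimination procedure.

### 2.2 Useful Algorithmic Subroutines

We write $C$ for sufficiently large absolute constants. By Hoeffding's inequality, $O(\xi^{-2}\log(1/\beta))$ samples estimate a mean within $\xi$, except with probability $\beta\le1/2$.

Let $\mathbf 1_\theta$ be the indicator vector of $\{i:\mu_i\ge\theta\}$. The *walk of $g$ at rate $\rho$* is $F(u)=\sum_{i\le u}(g_i-\rho)$, for $0\le u\le n$. A superscript $I=(a,b]$ means that a curve is computed from the arms of $I$ alone. Such curves are set to $-\infty$ at $a$ and $+\infty$ at $b+1$. This convention also applies to the whole instance $(0,n]$.

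**Lemma 6.**

1. *$q_\rho(t)\ge\theta$ if and only if $\operatorname{iso}_{\mathbf 1_\theta}(t)\ge\rho$.*
2. *$\operatorname{iso}_g(t)\ge\rho$ if and only if the leftmost minimizer of the walk of $g$ at rate $\rho$ is less than $t$.*
3. *For $t\in I=(a,b]$,*
$$\min\{q^I_\rho(t),q_\rho(b+1)\}\le q_\rho(t)\le\max\{q^I_\rho(t),q_\rho(a)\}.$$
*The same inequalities hold for $\operatorname{iso}_g$.*

*Proof.* Part 1 holds because $Q_\rho(X)\ge\theta$ exactly when $\mathbf 1_\theta$ has average at least $\rho$ on $X$. In part 2, both conditions say that some $a<t$ has $F(a)\le F(b)$ for all $b\ge t$.

For part 3, let $c$ be the leftmost minimizer of the walk of $\mathbf 1_\theta$ at rate $\rho$. If $c\in[a,b]$, then it is also the leftmost minimizer on $[a,b]$. If $\theta=q_\rho(t)>q_\rho(a)$, then $a\le c<t$, so $q^I_\rho(t)\ge\theta$. If $q_\rho(t)<\theta\le q_\rho(b+1)$, then $t\le c\le b$, so $q^I_\rho(t)<\theta$. These give the two inequalities. For $\operatorname{iso}_g$, use the walk of $g$ at rate $\theta$. ∎

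A *probe* of arm $i$ is a procedure that uses fresh samples and returns a number in $[0,1]$. We denote its expected value by $g_i$.

**Lemma 7 (Probe).** *Given $\theta$ and $\xi\in(0,1)$, there is a probe with*
$$
\tfrac{15}{16}\,\mathbf 1_{\theta+\xi}\le g\le\mathbf 1_{\theta-\xi}+\eta/8 \tag{1}
$$
*that draws $O(Y/(\eta\xi^2))$ samples whenever it returns $Y$. For any $g$ satisfying (1),*
$$
\operatorname{iso}_g(t)\le\tfrac74\eta\ \Rightarrow\ q_{2\eta}(t)<\theta+\xi,\qquad
\operatorname{iso}_g(t)\ge\tfrac54\eta\ \Rightarrow\ q_\eta(t)\ge\theta-\xi. \tag{2}
$$

*Proof.* A *vote* draws $\lceil C/\xi^2\rceil$ samples and says yes if their average is at least $\theta$. When $|\mu_i-\theta|\ge\xi$, it errs with probability at most $1/17$. Cast votes until the no votes outnumber the yes votes, or until $H=\lceil16/\eta\rceil$ votes have been cast. Return the number of votes divided by $H$.

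If $\mu_i\ge\theta+\xi$, the gambler's ruin formula shows that the no votes ever lead with probability at most $1/16$. Hence $g_i\ge15/16$. If $\mu_i<\theta-\xi$, the expected time until they lead is at most $17/15$, so $g_i\le\eta/8$. This proves (1).

The map $g\mapsto\operatorname{iso}_g$ is monotone and commutes with increasing affine maps. So (2) follows from Lemma 6(1), since $\frac{16}{15}\cdot\frac74<2$ and $\frac54-\frac18\ge1$. ∎

The next two subroutines work with any probe. They have parameters $0<\gamma\le\rho\le1$ and $0<\beta\le1/2$. Put $m=\lceil C\rho\gamma^{-2}\log(2/\beta)\rceil$.

**Lemma 8 (Scan).** *Let $s=b-a\ge1$ and $G(u)=\sum_{i\in(a,u]}g_i$. Using at most $m$ probes, whose outputs sum to at most $2\rho m+1$, we can compute $\hat F$ such that, with probability at least $1-\beta$, $\hat F(u)$ is within $\gamma s/16$ of*
$$
F^\circ(u)=\min\{G(u),2\rho s\}-\rho(u-a)
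$$
*for every integer $u\in[a,b]$.*

*Proof.* Extend $G$ linearly between integers, and let $z_l=a+ls/m$. For $l=1,\dots,m$, choose a uniform real number in $(z_{l-1},z_l]$, round it up, and let $Y_l$ be a probe of that arm. Then $\mathbb E Y_l=\frac ms(G(z_l)-G(z_{l-1}))$. Define
$$
\hat G(u)=\frac sm\sum_{l:\,z_l\le u}Y_l,\qquad \hat F(u)=\min\{\hat G(u),2\rho s\}-\rho(u-a).
$$
Once the outputs sum to $2\rho m$ or more, later probes cannot change $\hat F$, so we omit them.

Let $l^*$ be the first index with $G(z_{l^*})\ge2\rho s$, or $m$ if there is none. The independent variables $Y_1,\dots,Y_{l^*}\in[0,1]$ have total variance at most $2\rho m+1\le3\rho m$. By the maximal Bernstein inequality [Fre75], one of their partial sums deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(6\rho m+2x/3))$. For $x=\gamma m/32$, this is at most $\beta$.

Otherwise $|\hat G(z_l)-G(z_l)|\le\gamma s/32$ for all $l\le l^*$. Between consecutive $z_l$, the function $G$ changes by at most $s/m\le\gamma s/32$. This gives the claim for $u\le z_{l^*}$. For $u>z_{l^*}$, it follows from $G(u)\ge2\rho s$ and $\hat G(u)\ge2\rho s-\gamma s/32$. ∎

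**Search$(I,s_0)$.** Start with $(a,b]=I$.

1. If $s=b-a\le s_0$, return $(a,b)$.
2. Scan $[a,b]$. Let $x$ and $y$ be the smallest and largest integers $u\in[a,b]$ with $\hat F(u)\le\min\hat F+\gamma s/8$.
3. If $y-x>s/2$, return $(c,c)$, where $c=\lfloor(x+y)/2\rfloor$. Otherwise set $(a,b)\leftarrow(x,y)$ and go to step 1.

**Lemma 9 (Search).** *If all its scans succeed, Search returns $(a,b)$ with $0\le b-a\le s_0$ and*
$$
\operatorname{iso}^I_g(a)\le\rho+\gamma,\qquad\operatorname{iso}^I_g(b+1)\ge\rho-\gamma .
$$

*Proof.* Let $F$ be the walk of $g$ on $I$ at rate $\rho$, with minimum $F^*$. We first show that the window always contains every minimizer. Suppose $[a,b]$ does. Shift $F$ so that $F(a)=0$, and put $h=\gamma s/16$.

We have $F^*\le0$. Wherever $F^\circ\ne F$, we have $F^\circ\ge\rho s>4h$. Hence $\min F^\circ=F^*$, and $\min\hat F$ is within $h$ of $F^*$. Every minimizer $u$ of $F$ therefore has $\hat F(u)\le\min\hat F+2h$, and so lies in $[x,y]$. Also $F^\circ\le F^*+4h\le4h$ at $x$ and at $y$. Thus $F=F^\circ$ at these points, and
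$$
F(x),\,F(y)\le F^*+\gamma s/4. \tag{3}
$$

Suppose Search returns in step 1, and let $c\in[a,b]$ be a minimizer. The average of $g$ is at most $\rho$ on every $(u,c]\subseteq I$ and at least $\rho$ on every $(c,v]\subseteq I$. Both inequalities follow from the max-min formula.

Suppose it returns in step 3. For $u<c$ we have $y-u>s/4$, so by (3) the average on $(u,y]$ is at most $\rho+\gamma$. For $v\ge c+1$ we have $v-x>s/4$, so the average on $(x,v]$ is at least $\rho-\gamma$. Again both inequalities follow. ∎

For a vector $\nu$, let $q^\nu_\rho$ denote the robust skyline computed with $\nu$ in place of $\mu$.

**Lemma 10 (Sieve).** *Given $s$ arms, an integer $r\ge\eta s$, and $\xi\in(0,1)$, there is an algorithm that draws $O(s\xi^{-2}\log(\min\{s,r/\xi\}/\beta))$ samples and returns $\nu\in[0,1]^s$. With probability at least $1-\beta$, we have $\nu\le\mu+\xi$ and $|q^\nu_\eta-q_\eta|\le\xi$ everywhere.*

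*Proof.* Let $M=\lceil4/\xi\rceil$, and use the levels $1/M,2/M,\dots,1$. Put
$$
\xi_j=\frac\xi{12}\Big(\frac34\Big)^j,\qquad\sigma_j=2\sum_{1\le l<j}\xi_l\le\frac\xi2,\qquad p_j=\frac{\beta2^{-j}}{34Mr}.
$$
Start with $S_1=[s]$. While $|S_j|>16Mr$, estimate every arm of $S_j$ within $\xi_j$, each with failure probability $p_j$. For each level $\theta$, keep the first $R_j=\lfloor|S_j|/(4M)\rfloor$ arms whose estimates are at least $\theta-\sigma_j-\xi_j$, or all such arms if there are fewer. The kept arms form $S_{j+1}$.

At the end, estimate the survivors within $\xi/4$, with total failure probability $\beta/2$. Let $\nu$ equal these estimates on the survivors and $0$ elsewhere. Since $|S_{j+1}|\le|S_j|/4$ and $\frac14\cdot\frac{16}9<1$, summing over the rounds gives the sample bound.

In round $j$, call the first $r$ arms of $S_j$ with mean at least $\theta-\sigma_j$ the *witnesses* for $\theta$. We require that all witnesses are estimated accurately, and that at most $|S_j|/(16M)\le R_j/2$ estimates are inaccurate. By a union bound and Markov's inequality, this fails with probability at most $(Mr+16M)p_j\le\beta2^{-j-1}$. Assume it holds in every round, and that the final estimates are accurate.

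We claim that for every $j$, every level $\theta$ and every $t$, one of the following holds:

- (A) $S_j$ contains every arm $i\le t$ with $\mu_i\ge\theta$.
- (B) $S_j$ contains $r$ arms $i\le t$ with $\mu_i\ge\theta-\sigma_j$.

Initially (A) holds. Suppose round $j$ keeps $R_j$ arms $i\le t$ for level $\theta$. At least $R_j/2\ge r$ of them are accurately estimated, which gives (B) for $j+1$. If it keeps fewer, then it keeps every witness $i\le t$. If there are $r$ such witnesses, we again get (B). If not, then (B) failed for $j$, so (A) held. All the arms in (A) are then witnesses, so (A) persists. This proves the claim.

Clearly $\nu\le\mu+\xi/4$, so $q^\nu_\eta\le q_\eta+\xi/4$. For the other direction, let $\theta$ be the largest level that is at most $q_\eta(t)$. If there is none, then $q_\eta(t)<\xi/4$ and we are done. Choose $a<t$ attaining the maximum in the definition of $q_\eta(t)$. Let $F$ be the walk at rate $\eta$ of the indicator of $\{i:\nu_i\ge\theta-3\xi/4\}$.

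Apply the claim to the survivors at each $b\ge t$. Alternative (A) gives $F(b)\ge F(a)$, and (B) gives $F(b)\ge r-\eta s\ge F(0)$. So the leftmost minimizer of $F$ is less than $t$. By Lemma 6, $q^\nu_\eta(t)\ge\theta-3\xi/4\ge q_\eta(t)-\xi$. ∎

### 2.3 The Algorithm

Put $\xi=\varepsilon/2$ and $\beta=\delta/(CN^2)$. Algorithm 1 computes the curve, and Algorithm 2 lists the arms.

**Algorithm 1.**

1. If $\eta n\le1/\varepsilon$, run Sieve on all the arms with $r=\lceil\eta n\rceil$. Return $q^\nu_\eta$, rounded down to multiples of $\xi$.
2. Otherwise let $K$ be the least power of two with $K\ge1/\xi$. Set $c_0=0$ and $c_K=n$, and call Split$(0,K)$.
3. Return $f$, where $f(t)=i/K$ for $t\in(c_i,c_{i+1}]$.

**Split$(i,j)$.** If $j-i=1$, do nothing. Otherwise let $l=(i+j)/2$ and $\theta=l/K$.

1. Let $(a,b)=\text{Search}((c_i,c_j],1/\eta)$, using the probe of Lemma 7 with $\rho=3\eta/2$ and $\gamma=\eta/4$.
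2. If $a=b$, set $c_l=a$. Otherwise run Sieve on $(a,b]$ with $r=1$. Let $c_l$ be the last $t\in(a,b]$ with $q^\nu_\eta(t)<\theta$, or $a$ if there is none.
3. Call Split$(i,l)$ and Split$(l,j)$.

Algorithm 2 uses median elimination [EMM06]. Given $s$ arms, this procedure draws $O(s/\varepsilon^2)$ samples and, with probability at least $7/8$, returns an arm whose mean is within $\varepsilon/8$ of the largest.

**Algorithm 2.** If Algorithm 1 stopped in step 1, then for each value $\theta$ of $f$, list the first arm with $\nu_i\ge\theta$.

Otherwise, for each step of $f$, let $t$ be its first position and $\theta=f(t)$. Repeat the following until an arm is listed, at most $\lceil\log_2(1/\beta)\rceil$ times.

1. For each $j=0,\dots,\lceil\log_2(\eta n)\rceil$, draw $\lceil4/\eta\rceil$ uniform arms from the last $\min\{t,\lceil2^j/\eta\rceil\}$ arms of $[t]$.
2. Run median elimination on the drawn arms, and estimate the winner within $\varepsilon/8$ with failure probability $\beta$.
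3. List the winner if its estimate is at least $\theta-3\varepsilon/4$.

### 2.4 Analysis

Let $E$ be the event that every call to Scan and Sieve succeeds. Write $L=\log(N/\delta)$, so that $\log(1/\beta)=O(L)$. Theorem 2 follows from three claims.

**Claim 11.** *If $E$ occurs, Algorithm 1 returns an $(\varepsilon,\eta)$-skyline.*

**Claim 12.** *Algorithm 1 always draws $O(T_\eta)$ samples, and $\mathbb P(E)\ge1-\delta/(2N)$.*

**Claim 13.** *Algorithm 2 draws $O(T_\eta)$ samples in expectation. Given $E$, its list has the property in Theorem 2 with probability at least $1-\delta/2$.*

#### 2.4.1 Correctness of Algorithm 1 (Claim 11)

If the algorithm stops in step 1, Lemma 10 gives $|f-q_\eta|\le\varepsilon$, which suffices. Otherwise, say that a pair $a\le b$ *brackets* $\theta$ if
$$
q_{2\eta}(a)\le\theta+\xi\qquad\text{and}\qquad q_\eta(b+1)\ge\theta-\xi .
$$
By Lemma 6(3), brackets nest. That is, if $(a,b)$ brackets $\theta$, and $(a',b')$ brackets $\theta$ in the instance $(a,b]$, then $(a',b')$ brackets $\theta$ in the whole instance.

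We show that $(c_l,c_l)$ brackets $l/K$ for every $l$. This is clear for $l=0$ and $l=K$. In Split$(i,j)$, the pair $(c_i,c_j)$ brackets $\theta$ by induction. By Lemma 9 and (2), the pair $(a,b)$ brackets $\theta$ in $(c_i,c_j]$. Since $\eta(b-a)\le1$, Lemma 10 and $q_{2\eta}\le q_\eta$ show that $(c_l,c_l)$ brackets $\theta$ in $(a,b]$. Nesting twice completes the induction.

For $t\in(c_i,c_{i+1}]$, we conclude that
$$
q_{2\eta}(t)\le q_{2\eta}(c_{i+1})\le\frac{i+1}K+\xi\le f(t)+\varepsilon,
\qquad q_\eta(t)\ge q_\eta(c_i+1)\ge f(t)-\xi. \tag{4}
$$
This proves the claim. ∎

#### 2.4.2 Efficiency of Algorithm 1 (Claim 12)

Suppose $\eta n\le1/\varepsilon$. Then $n\le N/\eta$ and $\min\{n,r/\xi\}=O(k^2)$. The single call to Sieve therefore costs $O(nL/\varepsilon^2)=O(T_\eta)$.

Otherwise $K=\Theta(k)$ and $N/\eta=O(n)$. A search on $s$ arms makes at most $1+\log_2(1+\eta s)$ scans, whether or not they succeed. The $2^d$ searches at depth $d$ of the recursion use disjoint intervals. By concavity, the total number of scans is at most
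$$
\sum_{d<\log_2K}2^d\Big(1+\log_2\Big(1+\frac{\eta n}{2^d}\Big)\Big)=O\Big(K\log\Big(2+\frac{\eta n}K\Big)\Big)=O(N).
$$
In each scan, the probe outputs sum to at most $2\rho m+1=O(L)$. By Lemma 7, the scan draws $O(L/(\eta\varepsilon^2))$ samples. Each of the fewer than $K$ calls to Sieve obeys the same bound. The total is $O(NL/(\eta\varepsilon^2))=O(T_\eta)$.

In both cases there are $O(N)$ calls, each failing with conditional probability at most $\beta$. A union bound gives the claim about $E$. ∎

#### 2.4.3 Analysis of Algorithm 2 (Claim 13)

In the first case, the claim follows from $f(t)\le\max_{i\le t}\nu_i$ and $\nu\le\mu+\xi$.

In the second case, assume $E$, and call an arm *good* if its mean is at least $\theta-\varepsilon/2$. By (4), some interval $(a,t]$ has at least an $\eta$ fraction of good arms. The smallest window in step 1 that contains it has size at most $\max\{2/\eta,2(t-a)\}$. So at least an $\eta/2$ fraction of that window is good. An attempt therefore lists an arm with probability at least $1-e^{-2}-1/8-\beta\ge1/2$.

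The expected number of attempts per step of $f$ is thus at most $2$. Except with probability $3\beta$, all their final estimates are accurate and an arm is listed. Its mean is then at least $\theta-\varepsilon$. Over all steps, the failure probability is at most $3K\beta\le\delta/2$.

When $E$ fails there are $O(L)$ attempts per step, and $L\cdot\mathbb P(\neg E)=O(1)$. So the expected cost is
$$
O\big(k\varepsilon^{-2}(\eta^{-1}\log(\eta n)+L)\big).
$$
This is $O(T_\eta)$, because $k\log(\eta n)\le N+k\log k=O(NL)$. ∎

#### 2.4.4 The Upper Bound in Theorem 4

Define $N$, $L$ and $\beta$ with $\eta=1/4$. If $n\le1/\varepsilon$, estimate every mean within $\varepsilon$ and return the fit to the estimates. This is correct because the max-min formula is $1$-Lipschitz in the sup norm.

Otherwise run steps 2 and 3 of Algorithm 1, with a single pull as the probe, so that $g=\mu$. In Search, use $\rho=\theta$, $\gamma=1/K$ and $s_0=0$. Search then always returns $a=b$. The proof of Claim 11 applies with $\operatorname{iso}_\mu$ in place of both $q_\eta$ and $q_{2\eta}$. A search on $s$ arms makes at most $1+\log_2(1+s)$ scans. So there are $O(N)$ scans in total, each drawing $O(L/\varepsilon^2)$ samples. ∎

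## 3 A Sample Complexity Lower Bound for Robust Skyline Identification

In monotone binary search, a mistake at a coarse scale is exposed by the samples taken at finer scales. We remove this feedback by giving both candidate locations of a jump the same fine structure. The jump then encodes one independent bit per scale, and each bit affects only about an $\eta$ fraction of the arms in its region.

We first analyze the game of recovering such bits. There are $B$ *labels*. Some of the arms are grouped into disjoint *cells* of $w$ arms, and each cell has a label. Label $\lambda$ has a base mean $p_\lambda$, with $[p_\lambda,p_\lambda+\Delta]\subseteq[1/4,3/4]$.

An instance is specified by $x\in\{0,1\}^B$ and $z\in[w]^B$. In a cell labeled $\lambda$, all arms are Bernoulli with mean $p_\lambda$, except that the $z_\lambda$-th arm has mean $p_\lambda+\Delta$ if $x_\lambda=1$. Arms outside the cells do not depend on $(x,z)$.

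**Lemma 14.** *Suppose an algorithm outputs $\hat x=x$ with probability at least $1-\delta$, and draws at most $\tau$ samples in expectation, for every $(x,z)$. Then*
$$
\tau\ge\frac{Bw}{24\Delta^2}\log\frac B{8\delta}.
$$

*Proof.* We use the change-of-measure inequality of [KCG16, Lemma 1]. For two instances with arm distributions $(P_i)$ and $(P_i')$, and any event $\mathcal E$ determined by the execution,
$$
\sum_i\mathbb E_P[\text{pulls of }i]\cdot\mathrm{KL}(P_i\|P'_i)\ge\mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big).
$$
Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

Suppose $x_\lambda=0$, and let $x^\lambda$ be $x$ with this bit set to $1$. Let $\Lambda_\lambda(x,z)$ be $6\Delta^2$ times the expected number of pulls, under $(x,z)$, of the $z_\lambda$-th arms of cells labeled $\lambda$. Since $\mathrm{kl}(p_\lambda,p_\lambda+\Delta)\le6\Delta^2$ and $\mathbb P_{x,z}(\hat x=x)\ge1/2$, we obtain
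$$
\mathbb P_{x^\lambda,z}(\hat x=x)\ge\tfrac14e^{-2\Lambda_\lambda(x,z)}.
$$

Now choose $(x,z)$ uniformly, and let $\tau_\lambda$ be the expected number of pulls in cells labeled $\lambda$. When $x_\lambda=0$, the instance does not depend on $z_\lambda$. Hence $\mathbb E[\Lambda_\lambda\mid x_\lambda=0]\le12\Delta^2\tau_\lambda/w$.

For each $\lambda$, consider the event that the true string has a $1$ at $\lambda$ and $\hat x$ is wrong in that coordinate only. These failure events are disjoint. Using Jensen's inequality and $\sum_\lambda\tau_\lambda\le\tau$, we get
$$
\delta\ge\sum_\lambda\frac12\,\mathbb E\big[\mathbb P_{x^\lambda,z}(\hat x=x)\mid x_\lambda=0\big]\ge\frac B8\exp\Big(-\frac{24\Delta^2\tau}{Bw}\Big).
$$
Rearranging proves the lemma. ∎

Next we embed the game in a skyline instance. Put
$$
\Delta=8\varepsilon,\qquad\kappa=\min\{n,\lfloor1/(16\varepsilon)\rfloor\},\qquad s=\lfloor n/\kappa\rfloor,\qquad w=\min\{s,\lfloor1/(4\eta)\rfloor\}.
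$$
Note that $\kappa=\Theta(k)$. The instance begins with $\kappa$ consecutive *blocks*, each a row of cells with at most $s$ arms in total. The remaining arms have mean $1$. Different blocks use different labels, and all labels in block $j$ have base mean $p_j=1/4+(j-1)\Delta$.

**Short blocks ($s<40w$).** Each block is a single cell. Here $\eta n=O(k)$, so $B=\kappa=\Theta(N)$. Also $Bw\ge n/80$.

**Long blocks ($s\ge40w$).** Here $w=\lfloor1/(4\eta)\rfloor$. Let $\Pi_0$ be the empty row of cells, and define
$$
\Pi_d=\Pi_{d-1},\ \text{ then } 40^d \text{ cells labeled } d,\ \text{ then } \Pi_{d-1}\text{ again}.
$$
The two copies of $\Pi_{d-1}$ use the same labels. The number of cells in $\Pi_d$ is $\ell_d=2\ell_{d-1}+40^d\le\frac{20}{19}40^d$. Each block has the pattern $\Pi_D$, where $D\ge1$ is largest with $\ell_Dw\le s$. Thus $B=\kappa D=\Theta(N)$ and $Bw=\Omega(N/\eta)$.

**Lemma 15.** *The string $x$ can be computed from any $(\varepsilon,\eta)$-skyline $f$ of this instance. For $\eta=1/4$, it can also be computed from any $f$ that is within $\varepsilon$ of $\operatorname{iso}_\mu$ everywhere.*

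*Proof.* Fix block $j$. For $\rho\in\{\eta,2\eta\}$, let $F_\rho$ be the walk of $\mathbf 1_{p_j+\Delta}$ at rate $\rho$, with leftmost minimizer $c_\rho$. The walk strictly decreases before the block and strictly increases after it. So $c_\rho$ lies between the block's two boundaries.

By Lemma 6, $q_\eta(t)\le p_j$ for $t\le c_\eta$, and $q_{2\eta}(t)\ge p_j+\Delta$ for $t>c_{2\eta}$. Therefore $\hat c=|\{t:f(t)<p_j+3\varepsilon\}|$ satisfies
$$
c_\eta\le\hat c\le c_{2\eta}. \tag{5}
$$

For the least-squares fit, consider the walk of $\mu$ at rate $p_j+\rho\Delta$. On the block it equals $\Delta F_\rho$ plus a constant. It strictly decreases before the block and strictly increases after it, so its leftmost minimizer is also $c_\rho$. Hence $\operatorname{iso}_\mu(t)<p_j+2\varepsilon$ for $t\le c_{1/4}$, and $\operatorname{iso}_\mu(t)\ge p_j+4\varepsilon$ for $t>c_{1/2}$. Again (5) follows.

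Suppose the block is short. If its bit is $0$, then both $c_\rho$ equal its right boundary. If its bit is $1$, then both lie strictly to the left of that boundary, because $1-\rho w>0$. So $\hat c$ determines the bit.

Suppose the block is long, with bits $x_1,\dots,x_D$. Then $1/8\le\rho w\le1/2$. Across a cell labeled $d$, the walk falls if $x_d=0$ and rises if $x_d=1$, in each case by an amount in $[1/8,1]$. Define $v_0=0$ and
$$
v_d=\begin{cases}v_{d-1}&\text{if }x_d=1,\\ \ell_{d-1}+40^d+v_{d-1}&\text{if }x_d=0.\end{cases}
$$
In any copy of $\Pi_d$, let $\Phi(v)$ be the value of $F_\rho$ after its first $v$ cells. We claim that
$$
\Phi(v)-\Phi(v_d)\ge|v-v_d|/16\qquad\text{for }0\le v\le\ell_d. \tag{6}
$$
This is trivial for $d=0$. For $d\ge1$, it holds by induction on the copy of $\Pi_{d-1}$ containing $v_d$. It extends across the middle run, where $\Phi$ rises by at least $1/8$ per cell as we move away from that copy. On the other copy, the left side is at least $40^d/8-\ell_{d-1}$. This is at least $\ell_d/16$, since $40^d\ge18\ell_{d-1}$.

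Now measure positions from the start of the block, and let $v=\lfloor c_\rho/w\rfloor$. Then $\Phi(v)-1/2\le F_\rho(c_\rho)\le\Phi(v_D)$, so (6) gives $|v-v_D|\le8$. By (5), $|\hat c/w-v_D|\le9$. Different bit strings give values of $v_D$ that are at least $40$ apart. So $\hat c$ determines $x_1,\dots,x_D$. ∎

*Proof of Theorem 3 and the lower bound in Theorem 4.* By Lemma 15, a correct algorithm wins the game with probability at least $1-\delta$. In both cases, $B=\Theta(N)$ and $Bw=\Omega(\min\{n,N/\eta\})$. Since $\delta\le1/64$, we have $\log(B/(8\delta))=\Omega(\log(N/\delta))$. Lemma 14 now gives $\Omega(T_\eta)$ samples. ∎

## 4 Robust Skylines for Partially Ordered Arms

For a partial order, define
$$
q_\rho(t)=\max_{U\ni t}\ \min_{D\ni t}\ Q_\rho(U\cap D),
$$
where $U$ ranges over up-sets and $D$ over down-sets. Define $\operatorname{iso}_g$ in the same way with averages. On a chain these are the earlier definitions. Definition 1, Lemma 6(1), and the implication from (1) to (2) carry over unchanged.

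*Proof of Theorem 5.* For the lower bound, take $W$ disjoint chains, each with at least $\lfloor n/W\rfloor$ arms. Restricting $U$ or $D$ to one chain shows that $q_\rho$ is computed separately on each chain. Place the construction of Section 3 for $\lfloor n/W\rfloor$ arms on every chain, with distinct labels, and give any extra arms mean $1$. Lemmas 14 and 15 give the bound.

For the upper bound, if $n\le W/(\eta\varepsilon)$, estimate every mean within $\varepsilon$ and return $q_\eta$ of the estimates. Otherwise $1/\eta$ and $1/\varepsilon$ are at most $n$. Let $\xi=\varepsilon/2$. For each level $\theta\in\{\xi,2\xi,\dots\}\cap[0,1]$, use as the probe a single vote with error probability $\eta/8$, returning $1$ for yes and $0$ for no. This probe satisfies (1) and costs $O(\varepsilon^{-2}\log n)$ samples.

We will find an up-set $U_\theta$ such that $\operatorname{iso}_g\ge5\eta/4$ on it and $\operatorname{iso}_g\le7\eta/4$ off it. Let $f(t)$ be the largest level $\theta$ with $t\in U_\theta$, or $0$ if there is none. By (2), $f$ is then an $(\varepsilon,\eta)$-skyline.

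**The iteration.** Put $\rho=3\eta/2$, $R=\lceil\log_2(4n/\rho)\rceil$ and $\alpha=1/(13(12R+2))$. Write $g(X)=\sum_{i\in X}g_i$, and define
$$
F(V)=\rho|V|-g(V),\qquad d(U,V)=g(U\triangle V)+\rho|U\triangle V|.
$$
Note that $d$ is a metric. Start with $U_0=\emptyset$. For $r=0,\dots,R$, let $U_{r+1}$ minimize, over up-sets $V$, an estimate of
$$
F(V)-F(U_r)+12\alpha r\,d(U_r,V)
$$
whose error is at most $2\alpha\,d(U_r,V)$ for every $V$.

**The estimates.** By Dilworth's theorem, the arms split into $W$ chains. On each chain, $U_r\triangle V$ is an interval $J$ adjacent to the boundary of $U_r$. Since $12\alpha r\le1$, it suffices to estimate every such $g(J)$ within $\alpha(g(J)+\rho|J|)$.

For each chain, each side of the boundary, and each $0\le j\le\lceil\log_2n\rceil$, form the window of the nearest $2^j$ arms on that side, or all of them if there are fewer. Probe $m'=\lceil C\log(n/\delta)/(\rho\alpha^2)\rceil$ uniform arms from each nonempty window.

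The smallest window containing $J$ has size $s\le2|J|$. Estimate $g(J)$ by $s/m'$ times the sum of that window's probes that fall in $J$. This estimate is unbiased. Its summands lie in $[0,s/m']$, and its variance is at most $s\,g(J)/m'$. By Bernstein's inequality, it fails with probability at most $2\exp(-\alpha^2\rho m'/8)$. There are at most $n$ intervals per round. So all estimates, over all rounds and levels, succeed with probability at least $1-\delta$.

**Convergence.** Let $d_r=d(U_r,U_{r+1})$. By the choice of $U_{r+1}$, every up-set $V$ satisfies
$$
F(U_{r+1})+(12r-2)\alpha\,d_r\le F(V)+(12r+2)\alpha\,d(U_r,V). \tag{7}
$$
The triangle inequality gives
$$
F(U_{r+1})\le F(V)+(12r+2)\alpha\,d(U_{r+1},V)+4\alpha\,d_r. \tag{8}
$$
Take $V=U_{r+2}$ in (8), and add (7) for round $r+1$ with $V=U_{r+1}$. This yields $d_{r+1}\le d_r/2$. Since $d_0\le2n$ and nonzero distances are at least $\rho$, we get $d_R=0$. By (8), the set $U=U_{R+1}$ satisfies
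$$
F(U)\le F(V)+d(U,V)/13\qquad\text{for every up-set }V.
$$
Applied to $U\cup V$, this shows that $g$ has average at most $7\rho/6=7\eta/4$ on every nonempty $V\setminus U$. Applied to $U\setminus D$, for a down-set $D$, it shows that $g$ has average at least $6\rho/7\ge5\eta/4$ on every nonempty $U\cap D$. By the max-min formula, $U$ is the required set $U_\theta$.

**Cost.** There are $O(1/\varepsilon)$ levels, $O(\log n)$ rounds per level, and $O(W\log n)$ windows per round. Each window costs $O(\eta^{-1}\varepsilon^{-2}\log^3n\,\log(n/\delta))$ samples. The product is the stated bound. ∎
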